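\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\title{Asymptotic Global Optimality of Sigmoidal Continuation\\ for Chance-Constrained Nonlinear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sigmoidal methods for chance constraints solve a sequence of smooth nonlinear programs (NLPs) of increasing steepness. Their optimality guarantees require global solutions of these NLPs, while implementations compute local ones. We prove that local solutions are enough for a class of large problems. We consider value-at-risk minimization around a nondegenerate optimum, with $n$ variables, $S\gg n$ scenarios, a smooth nonconvex constraint function, and independent sub-Gaussian factors. The mixed-integer optimum of the sampled problem lies $(\Gamma+o(1))(n/S)^{2/3}$ below the sampled value of the true solution, where $\Gamma$ is an explicit function of the Hessian. Continuation with the probit sigmoid closes all but an arbitrarily small fraction of this gap. The number of NLPs does not depend on $n$ or $S$, and any descent method that stops at second-order points may be used. We also find the steepness at which the NLPs become ill-conditioned and the out-of-sample cost along the path.
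\end{abstract}

\section{Problem Definition and Setting}

Consider the chance-constrained nonlinear program (CC-P)
\begin{subequations}
\begin{align}
\min_{x\in\X,\;s\in\R}\;\;&s\\
\text{s.t.}\;\;&\PP\big(f(x,\Xi)\le s\big)\ge1-\alpha,\qquad f(x,\Xi):=f_0(x)+A^TF(x)+B .
\end{align}
\end{subequations}
The set $\X$ lies in $\R^n$, the risk level is $\alpha\in(0,1)$, and the random data are $\Xi=(A,B)\in\R^d\times\R$. The functions $f_0$ and $F$ are smooth and need not be convex. Eliminating $s$ shows that CC-P minimizes the value-at-risk $Q(x):=\text{VaR}_{1-\alpha}(f(x,\Xi))$. A deterministic cost can be added to $f_0$, so weighted sums of cost and risk are included. Given independent scenarios $\xi_i=(A_i,B_i)$, $i=1,\dots,S$, the sample average approximation (SAA-P) minimizes
\[
\hat Q(x):=\min\big\{s:\ \#\{i:f(x,\xi_i)>s\}\le\alpha S\big\}.
\]
This is a mixed-integer program with one binary variable per scenario. Problems of this type are NP-hard even for linear $f$ \cite{benati}.

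Cao and Zavala \cite{cao} avoid the binary variables with their SigVaR approximation. They replace the indicator function by a sigmoid, increase its steepness $\tau$ geometrically, and start each NLP from the preceding solution. Their convergence theorem concerns global solutions of the NLPs. Their experiments use a local solver and still come close to the mixed-integer optimum where that optimum can be computed. Progress ends when the NLPs become numerically unstable, a phenomenon they leave for future study. This raises two questions. Can a sequence of local solves reach the mixed-integer optimum? At what steepness does the conditioning deteriorate?

We answer both questions for large random instances. Let $x^*$ solve CC-P, let $M:=\nabla^2Q(x^*)$ in coordinates where $DF(x^*)$ is an isometry, and let $p$ be the density of $f(x^*,\Xi)$ at $Q(x^*)$. Put
\begin{equation}\label{eq:Gamma}
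h:=\Big(\frac nS\Big)^{1/3},\quad b:=\frac1{4\sqrt\pi\,p},\quad G_j(z):=\frac1n\tr(M+zI)^{-j},\quad
\Gamma:=\frac32\int_0^\infty\big(b\,G_2(z)\big)^{2/3}dz .
\end{equation}
Theorem \ref{th:main} states that, with probability tending to one,
\[
\min_\X\hat Q=\hat Q(x^*)-(\Gamma+o(1))h^2\qquad\text{and}\qquad \hat Q(x_L)\le\min_\X\hat Q+\varepsilon h^2 .
\]
Here $x_L$ is the result of continuation with the probit sigmoid, and the number $L$ of stages depends on $\varepsilon$ but not on $n$ or $S$. Thus even the true solution $x^*$ misses the sampled optimum by $\Gamma h^2$, and continuation recovers this amount. Every intermediate NLP is also solved to within $\varepsilon h^2$ of its global optimum. Corollary \ref{cor:cond} shows that the limiting spectrum of the Hessian at the optimum reaches zero exactly when
\begin{equation}\label{eq:tauc}
\tau\ge\tau_c:=\Big(\frac{4\sqrt\pi\,p\,S}{\tr M^{-2}}\Big)^{1/3}.
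\end{equation}

The proof rests on one mechanism. Sampling adds to the Hessian a matrix with a semicircular spectrum and a multiple $yI$ of the identity. At a local minimum, $y$ must be large. The probit sigmoid solves the heat equation, so $y/2$ is also the rate at which the sampling error falls as the sigmoid is sharpened. We integrate this rate along the path and show that the result matches an upper bound valid for all of $\X$.

Section \ref{sec:review} states the assumptions and reviews earlier work. Section \ref{sec:probit} analyzes the probit approximation. Section \ref{sec:comp} gives the algorithm and the main theorem. Section \ref{sec:example} evaluates the constants in an example, and Section \ref{sec:final} discusses limitations.

\section{Review on Sigmoidal Methods and Random Landscapes}\label{sec:review}

We work with a sequence of problems indexed by $n\to\infty$, with $\alpha$ and the law of $B$ fixed. The positive constants $c,C$ do not depend on $n$. They may depend on quantities declared fixed and may change between lines. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

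\begin{asm}\label{as:data}
We have $S/n\to\infty$, $S\le n^C$, and $d\le Cn$. The entries of $A$ are independent, with mean zero, variance one, and sub-Gaussian norm at most $C$. The variable $B$ is independent of $A$. It has a positive bounded density $p_B$ with bounded derivatives of every order.
\end{asm}

\begin{asm}\label{as:opt}
The set $\X$ is compact and convex, with diameter at most $C$. On $\X$, the function $F$ and the first three derivatives of $f_0$ and $F$ have norm at most $C$. The point $x^*$ is at distance at least $c$ from $\partial\X$, the matrix $U:=DF(x^*)$ satisfies $U^TU=I$, and
\[
Q(x)-Q(x^*)\ge c|x-x^*|^2,\qquad |\nabla Q(x)|\ge c|x-x^*|\qquad(x\in\X).
\]
\end{asm}

The last two inequalities hold in a neighborhood of any uniformly nondegenerate local minimum of CC-P. The condition $U^TU=I$ is a choice of coordinates whenever the singular values of $U$ lie in $[c,C]$. Nothing is assumed about the local minima of the sampled problems. Both assumptions are in force throughout.

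\subsection{Smooth and Sample Average Approximations}

Smooth approximations of chance constraints are developed in \cite{cao,cui,geletu,kannan,pena}, and \cite{pena} smooths the quantile as we do. Difference-of-convex methods for SAA-P appear in \cite{li,wang}. The guarantees in this literature concern limits of global minimizers or convergence to stationary points. We know of no result showing that the computed points approach the mixed-integer optimum at the scale $h^2$.

Feasibility bounds for SAA-P are given in \cite{campi,luedtke}. The scale $h$ comes from cube-root asymptotics \cite{kim}; see \cite{mukherjee} for rates in growing dimension. Continuation in a smoothing parameter is also called graduated nonconvexity \cite{blake}, and its link with the heat equation is well known \cite{mobahi}. The global guarantee in \cite{hazan} assumes strong convexity around each smoothed minimizer. Corollary \ref{cor:cond} rules this out here, with a modulus independent of $n$.

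\subsection{Gaussian Landscapes}

Near $x^*$, the function $\hat Q$ resembles a quadratic plus a Gaussian field with isotropic increments. Such fields were analyzed by the replica method in \cite{fs,mp} and rigorously in \cite{bk,klimovsky}. Our upper bound adapts the comparison argument of Guerra \cite{guerra}, which Klimovsky \cite{klimovsky} applied to these fields. The condition defining $\tau_c$ corresponds to the threshold at which such Gaussian landscapes acquire exponentially many critical points in expectation \cite{bbm,fyodorov}. Proposition \ref{pr:local} follows the counting idea of those papers.

Subag \cite{subag} showed that uniform control of the Hessian spectrum leads to ground states of certain spherical spin glasses, by a purpose-built algorithm. We borrow that idea. Spin glass constants also give the second-order term in random cut problems \cite{dms}. For Gaussian data, Montanari and Zhou \cite{mz1,mz2} characterize the values that message passing attains on empirical objectives; the formula for the global optimum is a conjecture there. In our setting the data need not be Gaussian, $M$ is general, the solver is arbitrary, and the global optimum is determined rigorously.

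\subsection{Standard Tools}

We abbreviate ``with probability tending to one'' by w.h.p. Bounds $O(\cdot)$ and $o(\cdot)$ on random quantities hold w.h.p., uniformly over the stated ranges. We write $\E_S$ for the sample average and $\D:=\E_S-\E$. Besides the inequalities of Bernstein, Freedman, and Efron--Stein, we use five facts.

\begin{enumerate}
\item[(T1)] W.h.p., $\max_i|A_i|^2\le Cn$ and $\|\E_S[(A,1)(A,1)^T]\|\le C$. For every deterministic matrix $H$, $\E|A^THA-\tr H|^2\le C\|H\|_F^2$ \cite{vershynin}.

\item[(T2)] For a class of events $\mathcal A$ with VC dimension at most $Cn$, w.h.p.\ $|\D1_{\mathcal A}|\le C(\sqrt{\PP(\mathcal A)\epsilon}+\epsilon)$ throughout the class, where $\epsilon=(n/S)\log(S/n)$ \cite{bbl}.

\item[(T3)] If two Gaussian vectors have the same mean, and every increment of the first has variance at most that of the second, then the first has the smaller expected maximum \cite{chatterjee}.

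\item[(T4)] For a compactly supported probability measure $\nu$ and $\sigma>0$, there is a unique compactly supported probability measure whose Stieltjes transform satisfies $m(z)=\int(\mu-z-\sigma^2m(z))^{-1}d\nu(\mu)$ for $\operatorname{Im}z>0$. It is the free convolution of $\nu$ with the semicircle law of variance $\sigma^2$ \cite{pastur}.

\item[(T5)] Let $0<\beta_1<\dots<\beta_K$. Attach to each vertex at depth $k-1$ of the tree with leaves $\mathbb N^K$ an independent Poisson process of intensity $\beta_ke^{-\beta_kr}dr$, whose points label its children. Let $\omega_\gamma$ be the sum of the labels on the path to the leaf $\gamma$. Give the vertices independent marks, identically distributed at each depth, and let $\Psi_\gamma$ be a fixed function $\Psi_K$ of the marks on that path. Then
\[
\E\max_\gamma(\omega_\gamma+\Psi_\gamma)-\E\max_\gamma\omega_\gamma=\E\Psi_0,\qquad \Psi_{k-1}:=\beta_k^{-1}\log\E_ke^{\beta_k\Psi_k},
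\]
whenever these quantities are finite. Here $\E_k$ integrates the mark at depth $k$. This is the zero-temperature form of the identity for Ruelle cascades \cite{panchenko}. It follows by induction, because adding i.i.d.\ variables $Y$ to the points translates the process by $\beta_k^{-1}\log\E e^{\beta_kY}$.
\end{enumerate}

\section{Probit Approximation}\label{sec:probit}

Let $\Phi$ be the standard normal distribution function. For a \emph{width} $t>0$, define the steepness $\tau:=1/(h\sqrt t)$ and let $\hat Q_t(x)$ be the unique solution $s$ of
\begin{equation}\label{eq:probit}
\E_S\,\Phi\big(\tau(f(x,\Xi)-s)\big)=\alpha .
\end{equation}
Minimizing $\hat Q_t$ is a smooth NLP. Define $Q_t$ in the same way with $\E$ in place of $\E_S$, and put $\hat Q_0:=\hat Q$ and $Q_0:=Q$.

We take $x^*=0$ and write $x=hu$ and $\Lambda:=\log(1/h)$. Note that $Q_t=f_0+q_t\circ F$ and $\hat Q_t=f_0+\hat q_t\circ F$, where $q_t(w)$ and $\hat q_t(w)$ are the corresponding quantiles of $A^Tw+B$. For $\theta=(w,s)$, let
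\[
Z_\theta:=A^Tw+B-s,\qquad V_t(\theta):=\E\Phi(\tau Z_\theta),\qquad E_t(\theta):=\D\Phi(\tau Z_\theta),
\]
with $1\{Z_\theta>0\}$ in place of $\Phi(\tau Z_\theta)$ when $t=0$. Let $k_\theta:=\tau\Phi'(\tau Z_\theta)$ and $k'_\theta:=\tau^2\Phi''(\tau Z_\theta)$, also written $k^{(0)}_\theta$ and $k^{(1)}_\theta$. Put $\theta(x):=(F(x),q_0(F(x)))$, $\theta^*=(w^*,s^*):=\theta(0)$, and $\bar A:=\nabla q_0(w^*)$. Let $\Theta$ be a ball of fixed radius about $\theta^*$ containing the unit neighborhood of every $\theta(x)$. We have
\begin{equation}\label{eq:conv}
E_t(w,s)=\int E_0(w,s+h\sqrt t\,r)\,d\Phi(r).
\end{equation}

Conditioning on $A$ expresses $V_t$ as an average of the tail function of $B$. Hence its derivatives in $(\theta,h^2t)$ are bounded, and $-\partial_sV_t\ge c$ on $\Theta$ when $h^2t\le1$. By the implicit function theorem, $q_t$ has bounded derivatives in $(w,h^2t)$. It follows that $c\le p\le C$, that $cI\preceq M\preceq CI$, and that $Q_t-Q$ and its first two derivatives are $O(h^2t)$. The same conditioning gives, for $j=0,1$ and $m\ge1$,
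\begin{equation}\label{eq:mom}
\PP\big(1\{Z_\theta>0\}\ne1\{Z_{\theta'}>0\}\big)\le C|\theta-\theta'|,\quad
\E\big[|k^{(j)}_\theta|^m\,\big|\,A\big]\le C^m\tau^{(1+j)m-1},\quad \big|\E[k'_\theta|A]\big|\le C .
\end{equation}

We measure progress by the \emph{gain} $g_t$, and we rescale the sampling noise to $X_t$:
\[
g_t(x):=\frac{Q_t(0)+E_0(\theta^*)/p-\hat Q_t(x)}{h^2},\qquad X_t(u):=\frac{E_0(\theta^*)-E_t(\theta(hu))}{ph^2}.
\]
The heat equation $\partial_tE_t=\frac12h^2\partial_s^2E_t$ gives
\begin{equation}\label{eq:heat}
y_t(u):=-2\partial_tX_t(u)=p^{-1}\D k'_{\theta(hu)} .
\end{equation}
Finally, with $\sigma^2:=b\,t^{-3/2}$, define
\begin{equation}\label{eq:ystar}
y^*(t):=\min_{z\ge0}\{z+\sigma^2G_1(z)\}=\int_0^\infty\min\{1,\sigma^2G_2(z)\}\,dz,\qquad \Gamma(t):=\frac12\int_t^\infty y^*(r)\,dr .
\end{equation}
The two expressions for $y^*$ agree because $G_1'=-G_2$ and $G_2$ is decreasing. Integrating the second in $t$ shows that $\Gamma(0)=\Gamma$. The choices $z=0$ and $z=\sigma$ give $y^*(t)\le C\min\{t^{-3/2},t^{-3/4}\}$.

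All schedules below are chosen from the constants in the assumptions alone. It therefore suffices to prove each probabilistic claim along subsequences on which $p$ converges and the eigenvalue distribution of $M$ converges to a measure $\nu$. We work along such a subsequence and identify $b$, $G_j$, and $\Gamma(t)$ with their limits.

\subsection{Relationship with CC-P}

We first bound the sampling noise.

\begin{lemma}\label{le:noise}
W.h.p., for all $\theta,\theta'\in\Theta$, with $\rho:=|\theta-\theta'|+h^2$ and $r:=|\theta-\theta^*|+|\theta'-\theta^*|+h$,
\begin{equation}\label{eq:mod}
|E_0(\theta)-E_0(\theta')|\le C\sqrt{h^3\rho\log(2r/\rho)} .
\end{equation}
For each deterministic $\tau\in[1,h^{-2}]$ and $j=0,1$, w.h.p.
\begin{equation}\label{eq:grad}
\sup_{\theta\in\Theta}\big|\D[k^{(j)}_\theta\,(A,1)]\big|\le C\tau^j\sqrt{\tau h^3\Lambda}.
\end{equation}
\end{lemma}

\begin{proof}
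It suffices to treat the $O(\Lambda)$ dyadic values of $r$. Take nets $\mathcal N_j$ of the ball of radius $r$ about $\theta^*$, with mesh $\rho_j=2^{-j}r$ and $\log|\mathcal N_j|\le Cn(j+1)$. Stop at the first index $J$ with $\rho_J\le h^2$. By \eqref{eq:mom}, Bernstein's inequality, and a union bound, every increment of $E_0$ between points of $\mathcal N_j\cup\mathcal N_{j+1}$ at distance at most $4\rho_j$ is at most $C\sqrt{h^3\rho_j(j+1)}$, except with probability $e^{-n(j+1)}$.

By (T2), applied to differences of half-spaces, all increments over distances at most $h^2$ are at most $C\sqrt{h^5\Lambda}$. This bound has the same form, since $J+1\ge c\Lambda$. Summing along chains that start at the level $\rho_j\asymp\rho$ proves \eqref{eq:mod}.

For a unit vector $e$, the $m$th absolute moment of $k^{(j)}_\theta e^T(A,1)$ is at most $m!\,C^m\tau^{(1+j)m-1}$. Bernstein's inequality gives \eqref{eq:grad} for $e$ in a $\frac12$-net of the sphere and $\theta$ in an $h^8$-net of $\Theta$, since there are $e^{O(n\Lambda)}$ such pairs. By (T1), the vector in \eqref{eq:grad} is $C\tau^3$-Lipschitz in $\theta$. The bound therefore extends to $\Theta$.
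\end{proof}

\begin{lemma}\label{le:local}
W.h.p., $|\hat Q_t-Q_t|\le Ch^{3/2}$ on $\X$ for all $t\le h^{-1/2}$. Fix $R$ and $0<t_-<T$. W.h.p., the following hold for $t,t'\in[0,T]$.
\begin{enumerate}
\item[(a)] $g_t(hu)\le C\sqrt{1+|u|}-c|u|^2$ whenever $hu\in\X$.
\item[(b)] $g_t(hu)=X_t(u)-\frac12u^TMu+o(1)$ for $|u|\le R$.
\item[(c)] $|X_t(u)-X_{t'}(u')|\le C(|u-u'|+|\sqrt t-\sqrt{t'}|)^{1/3}+o(1)$ for $|u|,|u'|\le R$.
\item[(d)] For $t\ge t_-$ and $|u|\le R$, we have $|y_t(u)|+|\partial_ty_t(u)|\le C$. Moving $\theta(hu)$ by $O(h^{3/2})$ changes \eqref{eq:heat} by $o(1)$.
\end{enumerate}
The constants in (a) do not depend on $R$, and only those in (d) depend on $t_-$. Moreover, $X_t(0)=o(1)$ and $g_t(0)=o(1)$ for each fixed $t$.
\end{lemma}

\begin{proof}
For $t\le h^{-1/2}$, shifts larger than one in \eqref{eq:conv} have probability smaller than any power of $h$ and can be ignored. The variance of $E_0(\theta^*)$ is at most $1/S$, so \eqref{eq:mod} gives $|E_t|\le Ch^{3/2}$ near every $\theta(x)$. Since $-\partial_sV_t\ge c$, the first claim follows by monotonicity in $s$.

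Put $\hat\theta:=(F(x),\hat q_t(F(x)))$, so that $|\hat\theta-\theta(x)|\le Ch^{3/2}$. We have
\begin{equation}\label{eq:level}
V_t(\hat\theta)+E_t(\hat\theta)=\alpha+O(h^3).
\end{equation}
The error vanishes for $t>0$. For $t=0$ it accounts for ties: almost surely no hyperplane $\{Z_\theta=0\}$ contains more than $d+1$ scenarios. Expanding $V_t$ in $s$ yields
\[
\hat Q_t(x)-Q_t(x)=E_t(\hat\theta)/p+O(h^{3/2}|x|+h^3).
\]
By \eqref{eq:conv} and \eqref{eq:mod}, $|E_t(\hat\theta)-E_0(\theta^*)|\le Ch^{3/2}\sqrt{|x|+h}$. Also $Q_t(x)-Q_t(0)\ge c|x|^2-Ch^2$. This proves (a).

For $|u|\le R$, \eqref{eq:mod} gives $E_t(\hat\theta)=E_t(\theta(hu))+o(h^2)$, and Taylor's theorem gives $Q_t(hu)-Q_t(0)=\frac12h^2u^TMu+O(h^3)$. This proves (b). Part (c) follows from \eqref{eq:conv}, \eqref{eq:mod}, and $\log a\le3a^{1/3}$.

For (d), write \eqref{eq:conv} as an integral of $E_0(w,s+hr)$ against the $N(0,t)$ density, and let the derivatives in $t$ act on that density. The differentiated density has integral zero, so we may subtract $E_0(\theta^*)$. Both claims then follow from \eqref{eq:mod}. Finally, $X_t(0)$ is centered with variance at most $Ch/(Sh^4)=C/n$.
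\end{proof}

\subsection{Relationship with SAA-P}

The next result limits what an exact mixed-integer solver can gain.

\begin{proposition}\label{pr:upper}
We have $\max_\X g_0\le\Gamma+o(1)$.
\end{proposition}

\begin{proof}
By Lemma \ref{le:local}(a,b), it suffices to bound $X_0(u)-\frac12u^TMu$ on a fixed ball $|u|\le R$. Take a $\delta$-net $\mathcal N$ of this ball with $\log|\mathcal N|\le n\log(3R/\delta)$. By Lemma \ref{le:local}(c), restricting to $\mathcal N$ costs $C\delta^{1/3}+o(1)$.

\emph{Step 1: Gaussian replacement.} We follow the interpolation method of \cite{cck}. Write $X_0=\sum_iX^i$, with one independent centered term per scenario. By \eqref{eq:mom}, $|X^i(u)|\le Ch/n$ and $\E|X^i(u)|^j\le Ch(h/n)^j$ for $j=2,3$. Let $\tilde X$ be the centered Gaussian vector on $\mathcal N$ with the covariance of $X_0$. For fixed $\beta$, the function
\[
\mathcal F(X):=\frac1{\beta n}\log\sum_{u\in\mathcal N}\exp\big\{\beta n\big(X(u)-\tfrac12u^TMu\big)\big\}
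\]
is within $\beta^{-1}\log(3R/\delta)$ of the maximum. Its third derivative is $(\beta n)^2$ times a third cumulant under the normalized weights in the sum. Removing $X^i$ changes these weights by a factor $e^{O(\beta h)}$ and makes them independent of $X^i$.

Differentiate $\E\mathcal F(\sqrt rX_0+\sqrt{1-r}\tilde X)$ in $r$, integrate by parts in $\tilde X$, and expand in each $X^i$. The terms of first and second order cancel. By H\"older's inequality, the remainder is at most $C\beta^2n^2S\max_u\E|X^1(u)|^3=O(\beta^2h)$. The same stability of the weights and the Efron--Stein inequality give $\operatorname{Var}\mathcal F(X_0)\le CS\max_u\E X^1(u)^2=O(1/n)$. Since $\beta$ is arbitrary, it remains to prove
\begin{equation}\label{eq:gauss}
\E\max_{u\in\mathcal N}\{\tilde X(u)-\tfrac12u^TMu\}\le\Gamma+o(1).
\end{equation}

\emph{Step 2: Isotropic increments.} Round toward zero, to multiples of $n^{-1/4}$, each coordinate of $Uu$ and the three numbers $w^{*T}Uu$, $\bar A^TUu$, and $|u|^2$. Partition $\mathcal N$ into cells according to the result. At most $R^2\sqrt n$ rounded coordinates are nonzero, so there are $e^{o(n)}$ cells. Since $\operatorname{Var}\tilde X(u)\le C/n$, Gaussian concentration reduces \eqref{eq:gauss} to a uniform bound on each cell.

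Let $u,u'$ share a cell and put $e:=U(u-u')$. Conditioning on $A$ and expanding $\theta(\cdot)$ gives
\[
n\E(\tilde X(u)-\tilde X(u'))^2\le p^{-2}\,\E\big[p_B(s^*-A^Tw^*)\,|(A-\bar A)^Te|\big]+O(h).
\]
The quantities $\|e\|_\infty$, $e^Tw^*$, and $e^T\bar A$ are $O(n^{-1/4})$. Only $O(n^{1/4})$ coordinates have $|w^*_j|>n^{-1/8}$, and the part of $e$ on them has norm $O(n^{-1/8})$. The bivariate Lindeberg theorem on the other coordinates shows that $A^Te$ is asymptotically $N(0,|e|^2)$ and independent of $A^Tw^*$, uniformly over such $e$. We have $\E p_B(s^*-A^Tw^*)=p$ and $\sqrt{2/\pi}/p=4\sqrt2\,b$. Hence, for every $t>0$,
\begin{equation}\label{eq:incr}
n\E(\tilde X(u)-\tilde X(u'))^2\le4\sqrt2\,b|u-u'|+o(1)\le\frac{2b}{\sqrt t}\big(|u-u'|^2+2t\big)+o(1).
\end{equation}

\emph{Step 3: Comparison with a cascade.} Put $\bar t(z):=(bG_2(z))^{2/3}$ and $a(z):=2b/\sqrt{\bar t(z)}$. The function $a$ is increasing. Its second derivative has the sign of $8G_3^2-9G_2G_4$, which is negative by the Cauchy--Schwarz inequality, whatever the spectrum of $M$. Fix $0=z_0<\dots<z_K$ and let $t_k:=\bar t(z_k)$ and $a_k:=a(z_k)$. By strict concavity, the numbers
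\[
m_k:=\frac{z_k-z_{k-1}}{a_k-a_{k-1}}
\]
are strictly increasing. We use the cascade (T5) with $\beta_k=nm_k$.

Let $Y_\gamma$, $Y'_\gamma$, and $\zeta_\gamma\in\R^n$ be independent centered Gaussian processes, each a sum of independent marks along the path to $\gamma$. For leaves whose last common ancestor has depth $k$, their covariances are $a_k/n$, $(t_0a_0-t_ka_k)/n$, and $a_kI/n$, respectively. Let $N_u$ be independent $N(0,2t_Ka_K/n)$ variables, and let $\rho$ be the minimum of $|u|^2$ on the cell. We compare
\[
\tilde X(u)+\sqrt\rho\,Y_\gamma\qquad\text{with}\qquad\zeta_\gamma^Tu+Y'_\gamma+N_u .
\]
Multiplied by $n$, the increment variance of the first process is at most
\[
\big(a_k|u-u'|^2+2t_ka_k+o(1)\big)1\{u\ne u'\}+2\rho(a_K-a_k),
\]
by \eqref{eq:incr} with $t=t_k$. That of the second is
\[
a_k|u-u'|^2+(a_K-a_k)(|u|^2+|u'|^2)+2(t_ka_k-t_Ka_K)+4t_Ka_K1\{u\ne u'\},
\]
which is at least as large when $n$ is large. Add $\omega_\gamma-\frac12u^TMu$ to both processes and apply (T3) conditionally on $\omega$, passing to infinitely many leaves by monotone convergence.

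We evaluate both sides by (T5). The term $\sqrt\rho\,Y_\gamma$ contributes $\rho z_K/2$. The term $Y'_\gamma$ contributes
\[
\tfrac12\sum_km_k(t_{k-1}a_{k-1}-t_ka_k)=\tfrac12\sum_k\sqrt{t_{k-1}t_k}\,(z_k-z_{k-1}).
\]
On the cell, $\zeta^Tu-\frac12u^TMu\le\frac12\zeta^T(M+z_KI)^{-1}\zeta+\rho z_K/2+o(1)$, so $\rho$ cancels. A Gaussian integral shows that step $k$ of the recursion replaces $z_k$ by $z_{k-1}$ in this quadratic form and adds
\[
\frac1{2nm_k}\log\frac{\det(M+z_kI)}{\det(M+z_{k-1}I)}\le\tfrac12(a_k-a_{k-1})G_1(z_{k-1})+o(1).
\]
The expected maximum on the cell is therefore at most $o(1)$ plus
\[
\tfrac12a_0G_1(0)+\tfrac12\sum_k(a_k-a_{k-1})G_1(z_{k-1})+\tfrac12\sum_k\sqrt{t_{k-1}t_k}\,(z_k-z_{k-1})+2\sqrt{t_Ka_K\log(3R/\delta)},
\]
where the last term bounds $\E\max_uN_u$. Refine the grid and let $z_K\to\infty$, so that $t_Ka_K\to0$. After an integration by parts, the limit is $\frac12\int_0^\infty(aG_2+\bar t)\,dz$. This equals $\Gamma$ because $aG_2=2\bar t$. Thus \eqref{eq:gauss} holds, and we let $\delta\to0$.
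\end{proof}

\subsection{Relationship with Random Matrices}

We now describe the derivatives seen by an NLP solver. With $J:=DF(x)$, define
\[
\eta(u):=\frac1{ph}U^T\D\big[k_{\theta(hu)}(A-\bar A)\big],\qquad W(x,\theta):=\frac1pJ^T\,\E_S\big[k'_\theta(AA^T-I)\big]J .
\]

\begin{lemma}\label{le:deriv}
For fixed $t>0$, and also for $t=h^{-1/2}$, the first three derivatives of $\hat Q_t$ have norm at most $S^2$ on $\X$ w.h.p. For $t=h^{-1/2}$, we have $|\nabla\hat Q_t-\nabla Q|=o(h)$ on $\X$. For fixed $t>0$ and $R$, w.h.p.\ all $|u|\le R$ satisfy
\begin{gather}
\big|h^{-1}\nabla\hat Q_t(hu)-Mu-\eta(u)\big|\le h^{1/3},\label{eq:first}\\
\nabla^2\hat Q_t(hu)=(1+o(1))\big(M+W(hu,\hat\theta)+y_t(u)I\big)+H_1+H_2,\label{eq:second}
\end{gather}
where the factor $1+o(1)$ is a scalar, $\|H_1\|=o(1)$, and $\operatorname{rank}H_2\le C\sqrt n$.
\end{lemma}

\begin{proof}
Put $\hat p:=\E_Sk_{\hat\theta}$. Implicit differentiation gives
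\[
\nabla\hat q_t=\hat p^{-1}\E_S[k_{\hat\theta}A],\qquad\nabla^2\hat q_t=\hat p^{-1}\E_S\big[k'_{\hat\theta}(A-\nabla\hat q_t)(A-\nabla\hat q_t)^T\big],
\]
and the same formulas hold for $q_t$ with population quantities. By \eqref{eq:grad}, $\hat p\ge c$. Differentiating once more and using (T1) bounds the first three derivatives by $C\tau^4n^{3/2}\le S^2$. For $t=h^{-1/2}$ we have $\tau=h^{-3/4}$. Then \eqref{eq:grad} and Lemma \ref{le:local} give $|\nabla\hat q_t-\nabla q_0|\le Ch^{9/8}\sqrt\Lambda=o(h)$.

Now fix $t$ and let $|u|\le R$. By \eqref{eq:grad}, $\hat p=p+O(h\sqrt\Lambda)$, and $\E_S[k_\theta(A,1)]$ is $C\sqrt\Lambda$-Lipschitz in $s$. The mean $\E[k_\theta(A-\nabla q_t)]$ vanishes at $s=q_t$, so it is $O(h^2)$ at $\theta(x)$. Therefore
\[
\nabla\hat q_t-\nabla q_t=\hat p^{-1}\D\big[k_{\theta(x)}(A-\nabla q_t)\big]+O(h^{3/2}\sqrt\Lambda)=O(h\sqrt\Lambda).
\]
Multiply by $J^T$. Replacing $\hat p$, $\nabla q_t$, and $J$ by $p$, $\bar A$, and $U$ costs $O(h^2\Lambda)$. Since $\nabla Q_t(hu)=hMu+O(h^2)$, we obtain \eqref{eq:first}.

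The chain rule and the last display give $\nabla^2\hat Q_t=M+J^T(\nabla^2\hat q_t-\nabla^2q_t)J+o(1)$. The matrix $\E[k'_\theta AA^T]=\nabla_w^2V_t$ is bounded and Lipschitz in $\theta$. Thus, up to a term of norm $o(1)$ and a term of rank at most four, $\nabla^2\hat q_t-\nabla^2q_t$ equals $\hat p^{-1}$ times
\[
\D[k'_\theta AA^T]=(\D k'_\theta)I+\E_S[k'_\theta(AA^T-I)]-\E[k'_\theta(AA^T-I)]
\]
at $\theta=\hat\theta$. The last matrix has Frobenius norm at most $C$, by \eqref{eq:mom}, (T1), and duality. Only $O(\sqrt n)$ of its eigenvalues therefore exceed $n^{-1/4}$ in modulus. Lemma \ref{le:local}(d) and $J^TJ=I+O(h)$ complete the proof of \eqref{eq:second}.
\end{proof}

Let $\nu_t$ be the measure in (T4) for $\sigma^2=b\,t^{-3/2}$. The next lemma is uniform in the point, so it applies to points chosen from the data.

\begin{lemma}\label{le:spec}
Fix $t>0$, $R$, and $\chi\in C^2(\R)$ with bounded first and second derivatives. Uniformly for $|x|\le Rh$ and $|\theta-\theta^*|\le Rh$,
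\[
\frac1n\tr\chi\big(M+W(x,\theta)\big)=\int\chi\,d\nu_t+o(1).
\]
\end{lemma}

\begin{proof}
Write $W=\sum_i\kappa_iY_i$, where $Y_i:=J^T(A_iA_i^T-I)J$ and $\kappa_i:=k'_\theta(\xi_i)/(pS)$. By (T1), we may set $\kappa_i=0$ when $|A_i|^2>Cn$. The remaining $Y_i$ have nuclear norm at most $Cn$. From \eqref{eq:mom} and $\int(\Phi'')^2=1/(4\sqrt\pi)$,
\begin{equation}\label{eq:kappa}
|\kappa_i|\le\frac{Ch}n,\quad\E[|\kappa_i|^m|A_i]\le h\Big(\frac{Ch}n\Big)^m,\quad|\E[\kappa_i|A_i]|\le\frac CS,\quad nS\,\E\kappa_i^2=\sigma^2+o(1).
\end{equation}

\emph{Concentration.} Let $W_i:=W-\kappa_iY_i$ and $D_i:=\tr\chi(M+W)-\tr\chi(M+W_i)$. Then $|D_i|\le Ch$. The matrix function $\chi'$ is Lipschitz in Frobenius norm, so
\[
D_i=\kappa_i\tr\big(\chi'(M+W_i)Y_i\big)+O(\kappa_i^2n^2).
\]
By (T1) and \eqref{eq:kappa}, the mean of $D_i^2$ over $\xi_i$ is at most $C(h^3/n+h^5)$. The martingale that reveals one scenario at a time thus has increments $O(h)$ and total conditional variance $O(1+nh^2)$. By Freedman's inequality, the trace deviates from its mean by more than $\delta n$ with probability at most $2\exp\{-c\delta^2n^2/(1+nh)\}$, for $\delta\le1$.

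This permits a union bound over an $h^4$-net of pairs $(x,\theta)$, which has $e^{O(n\Lambda)}$ points. By (T1), $W$ is $Cn\tau^3$-Lipschitz in nuclear norm, so concentration extends to all pairs.

\emph{The mean.} Fix $z$ with $\operatorname{Im}z>\sigma$. Let $\mathcal R:=(M+W-z)^{-1}$, $\mathcal R_i:=(M+W_i-z)^{-1}$, and $\bar m:=\frac1n\E\tr\mathcal R$. For a deterministic $H$ of bounded norm, the resolvent identity gives
\[
\frac1n\E\tr(W\mathcal RH)=\frac1n\sum_i\E\Big[\kappa_i\tr(Y_i\mathcal R_iH)-\kappa_i^2\tr(Y_i\mathcal R_iY_i\mathcal R_iH)+O(|\kappa_i|^3n^3)\Big].
\]
By (T1) and \eqref{eq:kappa}, the first terms contribute $O(n^{-1/2})$ and the third terms $O(h)$. By (T1) again, $\tr(Y_i\mathcal R_iY_i\mathcal R_iH)$ equals $\tr\mathcal R_i\,\tr(\mathcal R_iH)$ up to an error of $L^1$ norm $O(n^{3/2}+hn^2)$, and this error does not depend on $B_i$. Since $\frac1n\tr\mathcal R$ concentrates,
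\[
\frac1n\E\tr(W\mathcal RH)=-\sigma^2\bar m\,\frac1n\E\tr(\mathcal RH)+o(1).
\]
Insert this in $\tr H=\tr((M+W-z)\mathcal RH)$ and take $H=(M-z-\sigma^2\bar m)^{-1}$. We find that $\bar m$ solves the equation in (T4) up to $o(1)$. For $\operatorname{Im}z>\sigma$, its right side is a contraction in $m$ on the upper half-plane. Hence the expected eigenvalue distribution converges weakly to $\nu_t$, along any sequence of pairs $(x,\theta)$. Its second moment is bounded because $\E\|W\|_F^2\le Cn$. The integral of $\chi$ therefore converges as well.
\end{proof}

\subsection{Properties of Local Solutions}

Draw a vector $v\sim N(0,h^{1/4}I/n)$ independently of the scenarios, so that $|v|=o(1)$. The algorithm minimizes $\hat Q_t(x)-hv^Tx$. We call $x\in\X$ a \emph{local solution at width $t$} if
\begin{equation}\label{eq:sol}
|\nabla\hat Q_t(x)-hv|\le S^{-4},\qquad\nabla^2\hat Q_t(x)\succeq-S^{-4}I .
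\end{equation}

\begin{proposition}\label{pr:local}
Fix $t>0$, $R$, and $\varepsilon>0$. W.h.p., every local solution $hu$ at width $t$ with $|u|\le R$ satisfies $y_t(u)\ge y^*(t)-\varepsilon$.
\end{proposition}

\begin{proof}
\emph{Step 1: The second-order condition.} Let $-y_e$ be the left endpoint of the support of $\nu_t$. By Lemma \ref{le:spec}, a positive fraction of the eigenvalues of $M+W$ lies in any neighborhood of $-y_e$. Then \eqref{eq:second} and \eqref{eq:sol} imply $y_t(u)\ge y_e-o(1)$.

For $y>y_e$, put $m(y):=\int(\mu+y)^{-1}d\nu_t(\mu)$ and $z(y):=y-\sigma^2m(y)$. The function $z$ is analytic with positive derivative. Let $y_0$ be the left endpoint of the interval $\{y>y_e:z(y)\ge0\}$. By (T4) and analytic continuation from large $y$, on this interval
\begin{equation}\label{eq:sub}
m(y)=G_1(z(y)),\qquad y=z(y)+\sigma^2G_1(z(y)).
\end{equation}
Hence $y_0\ge y^*(t)$, and the proof is complete if $y_0=y_e$. Suppose from now on that $y_0>y_e$, so that $z(y_0)=0$.

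\emph{Step 2: The counting exponent.} Define
\[
\Sigma(y):=\int\log(\mu+y)\,d\nu_t(\mu)-\int\log\mu\,d\nu(\mu)-\frac{y^2}{2\sigma^2}.
\]
For $y\ge y_0$ we have $\int\log(\mu+y)d\nu_t=\int\log(\mu+z(y))d\nu+\frac12\sigma^2m(y)^2$. Indeed, both sides have derivative $m(y)$, and their difference vanishes at infinity. Thus $\Sigma(y_0)=0$. Since $\Sigma'=-z/\sigma^2$, we get $\Sigma<0$ on $[y_e,y_0)$.

By compactness, it suffices to show that each $\bar y\in[y_e,y_0)$ admits a $\delta>0$ such that, w.h.p., no local solution has $|u|\le R$ and $|y_t(u)-\bar y|\le\delta$. By monotone convergence, we can choose $\beta>0$ and then $\delta>0$ so that
\begin{equation}\label{eq:neg}
\mathcal L-\int\log\mu\,d\nu-\frac{(|\bar y|-3\delta)_+^2}{2\sigma^2}<0,\qquad
\mathcal L:=\max_{|y-\bar y|\le\delta}\frac12\int\log\big((\mu+y)^2+\beta^2\big)d\nu_t .
\end{equation}
Let $r:=S^{-3}$, let $\mathcal B_r$ be the ball of radius $r$ in $\R^n$, and put
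\[
\mathcal U:=\big\{u:\ |u|\le R+1,\ |y_t(u)-\bar y|\le2\delta,\ |h^{-1}\nabla\hat Q_t(hu)-v|\le r\big\}.
\]

\emph{Step 3: One local solution makes $\mathcal U$ large.} Suppose such a local solution $hu$ exists, and let $H$ be its Hessian. The third derivatives of $\hat Q_t$ are at most $S^2$, and $y_t$ is $S^2$-Lipschitz by (T1). By Taylor's theorem, $\mathcal U$ contains the ellipsoid
\[
\big\{u':\ |(H^2+\beta^2I)^{1/2}(u'-u)|\le(1-S^{-1/2})r\big\}.
\]
By \eqref{eq:second} and Lemma \ref{le:spec}, $\frac12\log\det(H^2+\beta^2I)\le n\mathcal L+o(n)$. Here $H_2$ changes the left side by $O(\sqrt n\log S)$, by eigenvalue interlacing, since all norms are polynomial in $S$. Therefore
\begin{equation}\label{eq:vol}
\vol(\mathcal U)\ge\vol(\mathcal B_r)\,e^{-n\mathcal L-o(n)} .
\end{equation}

\emph{Step 4: The expected volume is small.} Fix $u$ and write $\theta(hu)=(w,s)$. Given $A$, the densities of $Z_{\theta(hu)}$ and $Z_{\theta^*}$ differ pointwise by at most
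\[
hD(A):=C\big(|A^T(w-w^*)|+|s-s^*|\big),
\]
and $D(A)$ has bounded sub-Gaussian norm. Take a maximal coupling $(Z,Z^\circ)$ of these two conditional laws. On $\{Z\ne Z^\circ\}$, each variable has subdensity at most $hD(A)$. Hence, for $\psi=\Phi'$ or $\Phi''$,
\[
\E\big[|\psi(\tau Z)-\psi(\tau Z^\circ)|^m\,\big|\,A\big]\le C^mh^2D(A).
\]
Coupling each scenario independently produces a copy $(\eta^\circ,y^\circ)$ of $(\eta(0),y_t(0))$. In any direction, $(\eta(u)-\eta^\circ,y_t(u)-y^\circ)$ is a centered sum that satisfies Bernstein's condition with variance $Ch/n$ and scale $Ch/n$. A union bound over a $\frac12$-net of directions shows that its norm exceeds $h^{1/3}$ with probability at most $\exp(-cnh^{-1/3})$.

Let $\varrho$ be the density of $v$, and put $\bar\varrho(a):=\sup_{|e|\le3h^{1/3}}\varrho(a+e)$. The inequality $|a+e|^2\ge(1-h^{1/3})|a|^2-9h^{1/3}$ gives $\int\bar\varrho=e^{o(n)}$. Let $\mathcal G$ be the event that \eqref{eq:first} holds for all $|u|\le R+1$; it does not involve $v$. Integrating over $v$ first,
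\[
\frac{\PP(u\in\mathcal U,\ \mathcal G)}{\vol(\mathcal B_r)}\le\E\big[1\{|y_t(0)-\bar y|\le3\delta\}\,\bar\varrho(Mu+\eta(0))\big]+e^{-cnh^{-1/3}}\max\varrho .
\]
Now integrate over $|u|\le R+1$. The last term contributes at most $e^{-cnh^{-1/3}}(Ch^{-1/8})^n$, which is smaller than any exponential in $n$. The first contributes at most $e^{o(n)}\PP(|y_t(0)-\bar y|\le3\delta)/\det M$. The estimates \eqref{eq:kappa} also hold without truncation, so Bernstein's inequality bounds this probability by $\exp\{-n(|\bar y|-3\delta)_+^2/(2\sigma^2)+o(n)\}$. By \eqref{eq:neg} and Markov's inequality, the probability that $\mathcal G$ and \eqref{eq:vol} both hold tends to zero.
\end{proof}

\section{Computational Implementation}\label{sec:comp}

Algorithm \ref{alg} follows the geometric continuation of \cite{cao}. It differs in using the probit sigmoid, a small random linear term, and a smooth first problem in place of the CVaR problem. It does not use $M$, $p$, or the law of $\Xi$, and its output is feasible for SAA-P by construction.

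\begin{algorithm}[ht]
\caption{\texttt{Probit-Alg}}\label{alg}
\begin{enumerate}
\item \textbf{Initialize.} Given $t_1>0$, $\lambda>1$, and $L$, draw $v\sim N(0,h^{1/4}I/n)$. Compute a local solution $x_0$ at width $h^{-1/2}$.
\item \textbf{Continue.} For $\ell=1,\dots,L$, set $t_\ell:=t_1\lambda^{-2(\ell-1)}$, so that the steepness grows by the factor $\lambda$. Compute a local solution $x_\ell$ at width $t_\ell$ such that
\begin{equation}\label{eq:descent}
\hat Q_{t_\ell}(x_\ell)-hv^Tx_\ell\le\hat Q_{t_\ell}(x_{\ell-1})-hv^Tx_{\ell-1}.
\end{equation}
\item \textbf{Stop.} Return $x_L$ and $s=\hat Q(x_L)$.
\end{enumerate}
\end{algorithm}

A \emph{run} is any sequence satisfying these conditions. The choice among local solutions may depend on the data in any way. Runs exist w.h.p.: each objective is uniformly within $o(1)$ of $Q$, so its global minimizers are interior and satisfy \eqref{eq:sol} and \eqref{eq:descent}.

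\begin{lemma}\label{le:tele}
Fix $t_1>t_L>0$ and $\varepsilon\in(0,\frac12)$. There is an $R$, depending on $t_1$ but not on $t_L$, such that the following holds w.h.p.\ for each sufficiently large fixed $L$, with $\lambda$ determined by $t_1,t_L,L$. If $x_0\in\X$ satisfies $g_{t_1}(x_0)\ge-1$ and $x_1,\dots,x_L$ satisfy Step 2, then $|x_\ell|\le Rh$ and
\[
g_{t_\ell}(x_\ell)\ge g_{t_1}(x_0)+\Gamma(t_\ell)-\Gamma(t_1)-\varepsilon,\qquad\ell=1,\dots,L.
\]
\end{lemma}

\begin{proof}
Put $\tilde g_t(hu):=g_t(hu)+v^Tu$ and $x_\ell=hu_\ell$. By Lemma \ref{le:local}(a) and $|v|\le1$, there is an $R$ such that $g_t<-2$ and $\tilde g_t<-2$ whenever $|u|>R$ and $t\le t_1$. For $|u|\le R$ the two gains differ by $o(1)$. By \eqref{eq:descent}, $\tilde g_{t_1}(x_1)\ge g_{t_1}(x_0)-o(1)$.

Suppose $|u_\ell|\le R$. Then
\begin{align*}
\tilde g_{t_{\ell+1}}(x_{\ell+1})\ge\tilde g_{t_{\ell+1}}(x_\ell)
&=\tilde g_{t_\ell}(x_\ell)+\frac12\int_{t_{\ell+1}}^{t_\ell}y_t(u_\ell)\,dt+o(1)\\
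&\ge\tilde g_{t_\ell}(x_\ell)+\Gamma(t_{\ell+1})-\Gamma(t_\ell)-C(t_\ell-t_{\ell+1})^2-o(1).
\end{align*}
The first inequality is \eqref{eq:descent}. The equality uses Lemma \ref{le:local}(b) and \eqref{eq:heat}. The last inequality uses Proposition \ref{pr:local} at $t_\ell$, Lemma \ref{le:local}(d), and the Lipschitz continuity of $y^*$ on $[t_L,t_1]$.

The constant $C$ does not depend on $L$. Choose $L$ so large that $C\sum_\ell(t_\ell-t_{\ell+1})^2\le\varepsilon/2$. By induction, the perturbed gains stay above $-2$, so $|u_\ell|\le R$ throughout. Summing the inequalities proves the claim.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:data} and \ref{as:opt} hold.
\begin{enumerate}
\item[(i)] For each fixed $t\ge0$,
\[
\min_\X\hat Q_t=\hat Q_t(x^*)-(\Gamma(t)+o(1))\,(n/S)^{2/3}.
\]
For $t=0$ this is the optimal value of SAA-P, with $\Gamma(0)=\Gamma$ given by \eqref{eq:Gamma}.
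\item[(ii)] For every $\varepsilon>0$ there are $t_1$, $\lambda$, and $L$, independent of $n$ and $S$, such that w.h.p.\ every run of \texttt{Probit-Alg} satisfies
\[
\hat Q(x_L)\le\min_\X\hat Q+\varepsilon(n/S)^{2/3},\qquad
\hat Q_{t_\ell}(x_\ell)\le\min_\X\hat Q_{t_\ell}+\varepsilon(n/S)^{2/3}\quad(1\le\ell\le L).
\]
\item[(iii)] From any starting point $x\in\X$ with $Q(x)\le\min_{\partial\X}Q-c$, w.h.p.\ a run can be computed with polynomially many (in $S$) gradient evaluations, Hessian evaluations, and eigenvector computations.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,\frac12)$. Choose $t_1$ with $\Gamma(t_1)\le\varepsilon$, and take $R$ from Lemma \ref{le:tele}. Choose $t_L$ so small that $\Gamma-\Gamma(t_L)\le\varepsilon$ and, by Lemma \ref{le:local}(b,c), $|g_{t_L}-g_0|\le\varepsilon+o(1)$ for $|u|\le R$. Then choose $L$ as in Lemma \ref{le:tele}. By the bound on $y^*$ after \eqref{eq:ystar}, these choices depend only on $\varepsilon$, $\alpha$, $p_B$, and the constants in the assumptions.

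Lemma \ref{le:deriv} and \eqref{eq:sol} give $|\nabla Q(x_0)|=o(h)$, so $|x_0|=o(h)$ by Assumption \ref{as:opt}. Lemma \ref{le:local} then gives $g_{t_1}(x_0)=o(1)$. By Lemma \ref{le:tele}, every run satisfies
\begin{equation}\label{eq:lower}
g_{t_\ell}(x_\ell)\ge\Gamma(t_\ell)-2\varepsilon-o(1),\qquad g_0(x_L)\ge\Gamma-4\varepsilon-o(1).
\end{equation}
The first inequality holds for any final width $t_L<t_1$ once $L$ is large. Since runs exist and $\varepsilon$ is arbitrary, $\max g_t\ge\Gamma(t)-o(1)$ for every fixed $t\ge0$.

For $t=0$, the reverse inequality is Proposition \ref{pr:upper}. For $t>0$, repeat the argument with $t_1=t$ and with a maximizer of $g_t$ as $x_0$. This gives
\[
\Gamma+o(1)\ge g_0(x_L)\ge\max g_t+\Gamma-\Gamma(t)-3\varepsilon-o(1).
\]
Hence $\max g_t=\Gamma(t)+o(1)$. Since $g_t(0)=o(1)$, this is (i). Together with \eqref{eq:lower}, it gives (ii) after $\varepsilon$ is replaced by $\varepsilon/5$.

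For (iii), take steps of length $S^{-6}$. If the first test in \eqref{eq:sol} fails, move along the negative gradient. If only the second fails, move along an eigenvector of the smallest eigenvalue, signed so that the linear term is nonpositive. By the derivative bounds of Lemma \ref{le:deriv}, each step lowers the objective by at least $S^{-16}/3$. The objectives are uniformly within $o(1)$ of the Lipschitz function $Q$. Thus the iterates stay a fixed distance from $\partial\X$, and each stage ends after $O(S^{16})$ steps.
\end{proof}

\noindent\textbf{Remark:} The sigmoids in \cite{cao} dominate the indicator function. The same can be arranged here by using $\Phi(\tau z+a)/\Phi(a)$ with $a=\sqrt{2\log S}$. This adds the constant $a/\tau$ to $\hat Q_t$, which does not affect the runs. It also changes $\alpha$ in \eqref{eq:probit} by $O(1/S)$, which is absorbed in \eqref{eq:level}. Theorem \ref{th:main} therefore holds for this conservative family as well.
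\medskip

We next locate the onset of ill-conditioning. Call a random point $x$ \emph{near-optimal at width $t$} if $\hat Q_t(x)\le\min_\X\hat Q_t+o(h^2)$. Put $t_c:=(bG_2(0))^{2/3}$, which is the width corresponding to the steepness $\tau_c$ in \eqref{eq:tauc}.

\begin{corollary}\label{cor:cond}
Suppose that $p$ and the eigenvalue distribution of $M$ converge. Fix $t>0$ and let $x$ be near-optimal at width $t$. The eigenvalue distribution of $\nabla^2\hat Q_t(x)$ converges in probability to $\nu_t$ translated by $y^*(t)$. The left endpoint of the support of this limit is positive if $t>t_c$ and zero if $t\le t_c$. In particular, for $t\le t_c$ the condition number at the global minimizer tends to infinity.
\end{corollary}

\begin{proof}
Write $x=hu$. By Lemma \ref{le:local} and Theorem \ref{th:main}(i), for small fixed $\delta$ of either sign,
\[
\Gamma(t)-\tfrac12\delta\,y_t(u)\le g_{t+\delta}(x)+C\delta^2+o(1)\le\Gamma(t)-\tfrac12\delta\,y^*(t)+C\delta^2+o(1).
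\]
Hence $y_t(u)=y^*(t)+o(1)$, and the limit follows from \eqref{eq:second} and Lemma \ref{le:spec}. Its left endpoint is $y^*(t)-y_e$. This is nonnegative, since the Hessian at the global minimizer is positive semidefinite.

If $y^*(t)>y_e$, then $y_0>y_e$ and $z(y_0)=0$. Differentiating \eqref{eq:sub} gives $(1-\sigma^2G_2(0))z'(y_0)=1$, so $t>t_c$. Conversely, let $t>t_c$. Then $z\mapsto z+\sigma^2G_1(z)$ has positive derivative on $[0,\infty)$. Its inverse and \eqref{eq:sub} continue $m$ as a real analytic function through $y^*(t)$. By Stieltjes inversion, $\nu_t$ has no mass near $-y^*(t)$, so $y^*(t)>y_e$.
\end{proof}

The last result gives the performance of these solutions under the true distribution.

\begin{corollary}\label{cor:true}
Fix $t\ge0$ and let $x$ be near-optimal at width $t$. With $ty^*(t):=0$ at $t=0$,
\begin{equation}\label{eq:true}
Q(x)-Q(x^*)=\tfrac13\big(\Gamma(t)+2ty^*(t)+o(1)\big)h^2 .
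\end{equation}
For $t=0$, the true violation probability of the pair $(x,\hat Q(x))$ is $\alpha+(\frac43p\Gamma+o(1))h^2+O_{\PP}(S^{-1/2})$.
\end{corollary}

\begin{proof}
For $\beta$ near one, adding $\frac12(\beta-1)x^TMx$ to $f_0$ preserves the assumptions and replaces $M$ by $\beta M$. By \eqref{eq:ystar}, it replaces $\Gamma(t)$ by $\beta^{-1/3}\Gamma(\beta^{4/3}t)$. Applying Theorem \ref{th:main}(i) to both problems gives, for $x=hu$,
\[
\Gamma(t)-\tfrac12(\beta-1)u^TMu\le\beta^{-1/3}\Gamma(\beta^{4/3}t)+o(1).
\]
Letting $\beta\to1$ from both sides identifies $\frac12u^TMu$ and proves \eqref{eq:true}. For $t=0$, we obtain $Q(x)-\hat Q(x)=(\frac43\Gamma+o(1))h^2-E_0(\theta^*)/p$. Expanding $V_0$ in $s$ gives the violation probability.
\end{proof}

The coefficient in \eqref{eq:true} has derivative $\frac12(z-\sigma^2G_1(z))$ in $t$, where $z$ is the minimizer in \eqref{eq:ystar}. This is negative, since either $z=0$ or $\sigma^2G_1(z)=G_1(z)/G_2(z)>z$. Minimizers at a fixed positive width are therefore not near-optimal for SAA-P, and closing the gap requires passing $\tau_c$. At the same time, every increase in steepness raises the true cost at the scale $h^2$.

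\section{Analytical Example}\label{sec:example}

Let $f(x,\Xi)=A^Tx+B$, where $B$ is standard normal, $A\in\R^n$ satisfies Assumption \ref{as:data}, and $\alpha<\frac12$. Put $r_\alpha:=\Phi^{-1}(1-\alpha)$. At $x^*=0$ we have $\nabla Q=0$, $p=\Phi'(r_\alpha)$, and $M=r_\alpha I$. Assumption \ref{as:opt} holds on a small ball of fixed radius. For Gaussian $A$ it holds on any fixed ball about the origin, because $Q(x)=r_\alpha\sqrt{1+|x|^2}$. The constants are
\[
\Gamma=\tfrac92\,b^{2/3}r_\alpha^{-1/3},\qquad\tau_c=(r_\alpha^2/b)^{1/3}(S/n)^{1/3},\qquad\Gamma(t_c)=\tfrac29\Gamma .
\]
They are the same for Gaussian, uniform, and two-point entries of $A$. Seven ninths of the gain $\Gamma(t)$ accrues after the Hessian has degenerated.

For $\alpha=0.05$, the leading terms are as follows. The mixed-integer optimum lies $4.70\,(n/S)^{2/3}$ below $\hat Q(0)$, and the critical steepness is $1.26\,(S/n)^{1/3}$. The true violation probability of the mixed-integer solution is $0.05+0.65\,(n/S)^{2/3}$, apart from a fluctuation of order $S^{-1/2}$. These values come from the formulas above, not from simulation.

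\section{Concluding Remarks}\label{sec:final}

Under Assumptions \ref{as:data} and \ref{as:opt}, a bounded number of local NLP solves matches an exact mixed-integer solver up to an arbitrarily small multiple of $(n/S)^{2/3}$. The loss of conditioning along the way is a property of the sampled problem and begins at the explicit steepness \eqref{eq:tauc}. Corollary \ref{cor:true} shows that this last part of the gap is gained by fitting the scenarios, so a user who wants out-of-sample performance has reason to stop earlier.

The results are asymptotic, and we have not tried to optimize the exponent in Theorem \ref{th:main}(iii). The proof uses the heat equation \eqref{eq:heat}, so it does not cover the logistic sigmoids of \cite{cao,geletu}. Whether those reach the same constant is open. Joint chance constraints, a fixed threshold with a separate objective, and the exact constant at a fixed ratio $S/n$ also remain open.

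\end{document}
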